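\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DT}{\mathcal{D}}

\begin{document}

\title{Nonlinear Schr\"odinger Equation with Semi-Infinite White-Noise Input:\\
Exact Joint Distribution and Completeness of the Soliton Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the joint distribution of the eigenvalues and norming constants of the focusing Zakharov-Shabat problem when the input is circularly symmetric complex white noise on a half-line. The correlation functions of every order are given in closed form by the $N$-soliton determinant. We prove that there is no radiation: the reflection coefficient is the regularized sum of its poles, and the soliton data almost surely determine the input. The data of a pulse of duration $T$ converge to this point process as $T\to\infty$. The main tool is that Darboux transformations with a suitable random parameter preserve white noise. For real white noise we obtain the exact Lyapunov exponent at every spectral parameter off the coordinate axes.
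\end{abstract}

\maketitle

\section{Introduction}

Gaussian codewords are easy to follow through a linear channel, because the Fourier transform of white noise is again white noise. An optical fiber with anomalous dispersion is governed instead by the focusing nonlinear Schr\"odinger equation (NLSE), $iu_x+u_{tt}+2|u|^2u=0$. Its natural coordinates come from the Zakharov-Shabat (ZS) problem \cite{ZS}
\begin{equation}\label{zs}
\partial_t\psi=(-iz\sigma_3+iQ)\psi,\qquad
Q=\begin{pmatrix}0&\bar u\\ u&0\end{pmatrix},\qquad z=\xi+i\eta .
\end{equation}
Each eigenvalue $z$ in the upper half-plane $\C_+$, with its norming constant, describes a soliton. The remaining data describe radiation. Two questions arise for a white-noise input. What is the joint law of the soliton data? Do they contain the whole signal?

Kazakopoulos and Moustakas \cite{KM} began this study. For circular complex noise of intensity $D$ they found the Lyapunov exponent and the density of states (DOS),
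\begin{equation}\label{km}
\kappa(\eta)=\frac D2(\alpha\coth\alpha-1),\qquad
\rho(\eta)=\frac{4\kappa(\eta)}{\pi D^2\sinh^2\alpha},\qquad \alpha=\frac{2\eta}{D}.
\end{equation}
They also proposed a marginal law for the coefficient $b_z$ attached to an eigenvalue, and took the solitons to be the dominant part of a long pulse. In \cite{KM2} they singled out the correlations of the $b_z$ as the missing ingredient in their capacity estimate.

Here we answer both questions for circular complex white noise on $t\ge0$. Let $u_N$ be the pure $N$-soliton pulse with eigenvalues $z_j$ and norming constants $c_j$. In the variables $(z_j,\ln c_j)$, the density for finding these $N$ solitons among those of the noise is
\begin{equation}\label{intro}
\rho_N=\prod_{j=1}^N\frac{1}{\pi^2D^2\sinh^2(2\eta_j/D)}\;
\exp\left[-\int_{-\infty}^0\Big(\frac1D+2|t|\Big)|u_N(t)|^2dt\right].
\end{equation}
This holds for every $N$, with no limit taken. The solitons are thus correlated only through the energy that $u_N$ would place in the region where there is no signal. We then show that they determine the signal. For real noise we solve the stationary Fokker-Planck equation left open in \cite{KM}.

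Earlier results on random ZS data include the mean number of solitons \cite{DP} and perturbative statistics for weak noise \cite{GA}. Rigorous work on random soliton gases, such as \cite{GGMN}, goes in the opposite direction and prescribes the law of the data. A semiclassical Bethe ansatz \cite{KCB} predicts that the thermodynamics of the focusing NLSE involves no radiation, and it produces fillings of the form $1/\sinh^2$. For the box-ball automaton an exact soliton decomposition is known \cite{FNRW}. For non-Hermitian Gaussian band matrices, localization and limiting local statistics were recently obtained by Kac-Rice methods \cite{Han}. We know of no earlier formula for the joint law of the ZS soliton data of white noise, and of no proof that these data are complete.

More is known for the Hermitian counterpart of (\ref{zs}). Dumaz and Labb\'e \cite{DL} proved localization and finite-volume convergence, and computed the one-point intensity of the eigenpairs. Deya \cite{Deya} recovers periodic white noise from its defocusing spectral data. In the focusing case the eigenvalues fill the plane and there is no spectral theorem.

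Our method combines the Darboux transformation \cite{MS} with several ideas from probability. Proposition~\ref{burke} is a spherical analogue of the Burke and Matsumoto-Yor theorems \cite{OY}, and we iterate it as in the construction of multi-type stationary measures \cite{FM}. Conditioning on a zero by inserting a Blaschke factor follows Peres and Vir\'ag \cite{PV}. Averaging over the boundary condition is a complex form of the argument of Kotani, Simon and Wolff \cite{KSW}.

\section{Scattering Data and Results}

Except in Section~\ref{sec:real}, $u=0$ for $t<0$ and $u=dW/dt$ for $t\ge0$. The real and imaginary parts of $W$ are independent Brownian motions of variance $Dt/2$. Equation (\ref{zs}) is read in the Stratonovich sense, and $M_t(z)$ is its transfer matrix from $0$ to $t$.

Only $z=0$ requires stochastic calculus. Indeed $M_t(0)$ is a continuous path in $SU(2)$, and $y=M_t(0)^{-1}\psi$ solves $y'=-izM_t(0)^{-1}\sigma_3M_t(0)y$. We call any continuous path in $SU(2)$ starting at $I$ a \emph{pulse}, and still denote it by $u$. Then $M_t(z)$ is entire in $z$, has determinant one, and is continuous in the pulse. Identities derived for smooth traceless Hermitian $Q$ extend to all pulses.

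Write $\psi\wedge\theta=\psi_1\theta_2-\psi_2\theta_1$ and $\psi^\perp=(-\bar\psi_2,\bar\psi_1)^T$. A line $\lambda=[\psi]$ in $\C^2$ has the orthogonal projection $P_\lambda=\frac12(I+s\cdot\sigma)$, where the \emph{spin} $s$ lies on the unit sphere. We put $v(\lambda)=s_3$ and let $d\lambda$ be normalized area. The distance between two lines is $|\psi\wedge\theta|$ for unit representatives. If $\psi$ and $\theta$ solve (\ref{zs}) at $z$ and $\zeta$, then
\begin{equation}\label{basic}
\partial_t\ln|\psi|=\eta\,v([\psi]),\qquad
\partial_t(\psi\wedge\theta)=i(\zeta-z)(\psi_1\theta_2+\psi_2\theta_1).
\end{equation}

For $z\in\C_+$ the Wronskian is constant, so there is at most one solution in $L^2(0,\infty)$, up to a factor. When it exists we call it $\psi_z$, with $|\psi_z(0)|=1$, and set
\[
\ell(z)=[\psi_z(0)],\qquad m(z)=\psi_{z,1}(0)/\psi_{z,2}(0).
\]
Thus $m$ is the reflection coefficient. Let $\Phi_z$ be the Jost solution, equal to $e^{-izt}e_1$ for $t\le0$. A point $z\in\C_+$ is an \emph{eigenvalue} if $\Phi_z\in L^2$, that is, if $\ell(z)=[e_1]$. Its \emph{norming constant} is
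\begin{equation}
c_z=\Big(-2i\int_0^\infty\Phi_{z,1}\Phi_{z,2}\,dt\Big)^{-1}.
\end{equation}
For a pulse of finite duration, $m$ is meromorphic and $c_z$ is its residue at a simple pole. In the notation of \cite{KM} this residue is $1/(b_za'(z))$.

Let $\Pi$ be the set of pairs $(z,c_z)$, and write $\Pi(f)=\sum f(z,c_z)$. Its correlation function $\rho_N$ is the mean density of ordered $N$-tuples of distinct points with respect to $\prod_j d^2z_j\,d^2c_j/|c_j|^2$. Define
\begin{equation}\label{tau}
n(\eta)=\frac1{\pi^2D^2\sinh^2\alpha},\qquad
\tau(t)=\det(I+A\bar A),\qquad A_{jk}=\frac{c_je^{-2iz_jt}}{z_j-\bar z_k},
\end{equation}
where $\bar A$ is the entrywise conjugate of the $N\times N$ matrix $A$.

\begin{theorem}\label{law}
Almost surely the eigenvalues form a countable dense subset of $\C_+$, every $c_z$ is finite, and every eigenfunction satisfies $t^{-1}\ln|\Phi_z(t)|\to-\kappa(\eta)$. The process $\Pi$ is locally finite in $\C_+\times(\C\setminus0)$. Its law is determined by its correlation functions, which are
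\begin{equation}\label{main}
\rho_N=\frac1{\tau(0)^2}\exp\Big(-\frac{\tau'(0)}{D\,\tau(0)}\Big)\prod_{j=1}^Nn(\eta_j),\qquad N\ge1 .
\end{equation}
\end{theorem}

The classical formula $|u_N|^2=\partial_t^2\ln\tau$ \cite{ZS} turns (\ref{main}) into (\ref{intro}).

For a pulse of finite energy and duration, $m$ is a sum over its poles plus a Cauchy integral along the real axis, which represents the radiation. For white noise the second term is absent. Fix a smooth $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $f_{\epsilon,H}(z)=\vartheta(|z|/H)\,(1-\vartheta(\eta/\epsilon))$.

\begin{theorem}\label{complete}
For compact $K\subset\C_+$ we have $\E\sum_{z\in K}|c_z|<\infty$ and
\begin{equation}\label{poles}
\lim_{H\to\infty}\limsup_{\epsilon\to0}\;
\E\int_K\Big|m(\zeta)-\sum_{(z,c)\in\Pi}f_{\epsilon,H}(z)\frac{c}{\zeta-z}\Big|\,d^2\zeta=0 .
\end{equation}
Moreover, $W$ is almost surely equal to a measurable function of $\Pi$.
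\end{theorem}

\begin{theorem}\label{finite}
Let $\Pi_T$ be the soliton data of the same noise switched off at time $T$. Then $\Pi_T(f)\to\Pi(f)$ in probability as $T\to\infty$, for every continuous $f$ with compact support in $\C_+\times(\C\setminus0)$.
\end{theorem}

Unless stated otherwise, constants $C$ may depend on $D$ and on a compact subset of $\C_+$ containing the spectral parameters.

\section{Distribution of the Reflection Coefficient}

\subsection{Motion on the sphere}

Regard $W$ as a horizontal vector in $\mathbb R^3$, and let $\hat k$ be the vertical unit vector. The spin of a solution of (\ref{zs}) obeys
\begin{equation}\label{spin}
ds=2s\times\big(\circ\, dW+\eta\,\hat k\times s\,dt-\xi\hat k\,dt\big).
\end{equation}
As observed in \cite{KM}, its height $v$ is a diffusion by itself. The generator is
$\mathcal L_\eta=D\partial_v(1-v^2)\partial_v+2\eta(1-v^2)\partial_v$.

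\begin{lemma}\label{one}
(a) If $\phi$ solves (\ref{zs}) with a fixed unit initial vector, then $\E|\phi(t)|^{-3}\le Ce^{-t/C}$, uniformly in that vector. Hence $\int_0^\infty(1+t)|\phi|^{-2}dt$ has a bounded moment of order $3/2$.

(b) The line $[\Phi_z(1)]$ has a density bounded by $C$.
\end{lemma}

\begin{proof}
For any real $\eta$, $\mathcal L_\eta$ also generates the height of a Brownian motion on the sphere with a smooth axially symmetric drift. This is an elliptic diffusion. The law of $[\Phi_z(1)]$ is axially symmetric, because the phase of $u$ can be rotated. It therefore equals the law at time one of the elliptic diffusion started at the pole, which gives (b).

For (a), take $k=e^{-3\eta v/2D}$. Then
$k^{-1}(\mathcal L_\eta-3\eta v)k=\mathcal L_{-\eta/2}-\frac{3\eta^2}{4D}(1-v^2)$. By (\ref{basic}) and the Feynman-Kac formula,
\[
\E|\phi(t)|^{-3}\le e^{3\eta/D}\,\E'\exp\Big(-\frac{3\eta^2}{4D}\int_0^t(1-v^2)\Big),
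\]
where $v$ has generator $\mathcal L_{-\eta/2}$ under $\E'$. At $t=1$ the last expectation is less than one, and it is continuous in $\eta$ and the starting point. Compactness and the Markov property give exponential decay. The moment bound follows from Minkowski's inequality.
\end{proof}

\subsection{Darboux transformations preserve white noise}

Let $\lambda$ be a line, spanned by a unit vector $e$ whose first nonzero component is positive. We use the coordinate
\[
h_\lambda([\psi])=\frac{e\wedge\psi}{e^\dagger\psi},
\]
which vanishes at $\lambda$. If $\ell(z)=\lambda$, we take $\psi_z(0)=e$ and put $\gamma(z)=-2i\int_0^\infty\psi_{z,1}\psi_{z,2}\,dt$. For $\lambda=[e_1]$ we have $h_\lambda\circ\ell=1/m$ and $\gamma(z)=1/c_z$.

Given a pulse and $z\in\C_+$, let $\phi$ solve (\ref{zs}) with $\phi(0)=-e^\perp$, and let $P_t$ project on $\phi(t)$. Set
\[
\beta_z(\zeta)=\frac{\zeta-z}{\zeta-\bar z},\qquad G_t(\zeta)=I+(\beta_z(\zeta)-1)P_t .
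\]
From (\ref{zs}), $P'=i[Q,P]-i[\sigma_3,P](2i\eta P+\bar z)$. Comparing powers of $\zeta$ then shows that $G_t(\zeta)$ maps solutions at $\zeta$ to solutions for the new potential
\begin{equation}\label{darboux}
\tilde Q=Q-2i\eta[\sigma_3,P],\qquad\text{that is,}\qquad d\tilde W=dW+2\eta\,\hat k\times s\,dt ,
\end{equation}
where $s$ is the spin of $\phi$. We denote the new pulse by $\DT_{z,\lambda}u$ and mark its data with tildes. It has four properties.

\emph{(i)} For $\zeta\in\C_+\setminus\{z\}$, both $G_t(\zeta)$ and its inverse are bounded in $t$. So $\tilde\ell(\zeta)$ exists exactly when $\ell(\zeta)$ does, and
\begin{equation}\label{g}
\tilde\ell(\zeta)=g_{z,\lambda}(\zeta)\ell(\zeta),\qquad
g_{z,\lambda}(\zeta)=G_0(\zeta)=P_\lambda+\beta_z(\zeta)(I-P_\lambda).
\end{equation}
In the coordinate $h_\lambda$ this is multiplication by $\beta_z(\zeta)$.

\emph{(ii)} If $\zeta\ne z$ and $\ell(\zeta)=\lambda$, then $\tilde\gamma(\zeta)=\beta_z(\zeta)\gamma(\zeta)$. To see this, note that (\ref{basic}) gives $\partial_t(\psi\wedge\partial_\zeta\psi)=2i\psi_1\psi_2$ for any analytic family of solutions. Apply it to $\psi$ and to $\tilde\psi=G\psi$:
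\[
2i\tilde\psi_1\tilde\psi_2=2i\beta_z\psi_1\psi_2+\beta_z'\,\partial_t(G\psi\wedge P\psi).
\]
For $\psi=\psi_\zeta$ the last term integrates to zero, since $P_0e=0$ and $\psi_\zeta\in L^2$.

\emph{(iii)} The function $\chi=\phi^\perp/|\phi|^2$ solves the new equation at $z$, because it equals $G_t(z)\theta$ for any solution $\theta$ with $\phi\wedge\theta=1$. Here $\chi(0)=e$ and $|\chi|=1/|\phi|$. So $\tilde\ell(z)=\lambda$ whenever $1/|\phi|\in L^2$.

\emph{(iv)} If $1/|\phi|\in L^2$ and $\ell(z)$ exists, then
\begin{equation}\label{gamma}
\tilde\gamma(z)=\frac{h_\lambda(\ell(z))}{2i\eta}.
\end{equation}
This follows by integrating $\partial_t(\phi^\dagger\psi_z/|\phi|^2)=4\eta\,(\phi\wedge\psi_z)\chi_1\chi_2$. There is no term at infinity, as $|\chi||\psi_z|$ is integrable.

\begin{proposition}\label{burke}
Let $u$ be white noise, and let $\lambda$ be independent of $u$ with density
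\begin{equation}\label{q}
q_\eta(\lambda)=\frac{\alpha}{\sinh\alpha}\,e^{-\alpha v(\lambda)}.
\end{equation}
Then $\DT_{z,\lambda}u$ is white noise of the same intensity, and $\tilde\ell(z)=\lambda$ almost surely.
\end{proposition}

\begin{proof}
The second claim follows from (iii) and Lemma~\ref{one}. For the first, fix $T$ and put $V=(W+\tilde W)/2$. Equation (\ref{spin}) becomes a pure rotation,
\begin{equation}\label{rot}
ds=2s\times(\circ\, dV-\xi\hat k\,dt).
\end{equation}
Let $\mathbb P^0_\xi$ be the law of $(s,V)$ on $[0,T]$ when $V$ is a Brownian motion distributed like $W$ and $s(0)$ is uniform and independent. Let $\mathbb P_\xi$ be the actual law. Under it, $s(0)$ is antipodal to the spin of $\lambda$, and $V$ has drift $\eta\,\hat k\times s$.

The It\^o form of (\ref{rot}) gives $dv=2(\hat k\times s)\cdot dV-2Dv\,dt$. We use this to eliminate the stochastic integral in Girsanov's formula:
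\begin{equation}\label{girs}
\frac{d\mathbb P_\xi}{d\mathbb P_\xi^0}=\frac\alpha{\sinh\alpha}
\exp\left[\frac\eta D\big(v(0)+v(T)\big)+\int_0^T\Big(2\eta v-\frac{\eta^2}D(1-v^2)\Big)dt\right].
\end{equation}

Now reverse time, setting $s^r(t)=s(T-t)$ and $V^r(t)=V(T-t)-V(T)$. Stratonovich equations reverse like ordinary ones \cite{Kunita}, so this pair solves (\ref{rot}) with $-\xi$. Under $\mathbb P_\xi^0$, $s(T)$ is obtained from $s(0)$ by a rotation depending only on $V$. It is thus uniform and independent of $V$. Hence reversal maps $\mathbb P^0_\xi$ to $\mathbb P^0_{-\xi}$.

The density (\ref{girs}) does not involve $\xi$ and is invariant under reversal. So reversal also maps $\mathbb P_\xi$ to $\mathbb P_{-\xi}$. It follows that
\[
V^r(t)-\eta\int_0^t\hat k\times s^r=\tilde W(T-t)-\tilde W(T)
\]
is a Brownian motion, and therefore so is $\tilde W$.
\end{proof}

For each fixed $z$, the pair $(\ell(z),u)$ thus has the law of $(\lambda,\DT_{z,\lambda}u)$. In particular, $\ell(z)$ exists almost surely and has density $q_\eta$. Also $|\psi_z|$ has the law of $1/|\phi|$, where the height of $\phi$ starts from the invariant density of $\mathcal L_\eta$, proportional to $e^{\alpha v}$. Lemma~\ref{one} and the ergodic theorem give
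\begin{equation}\label{fixedz}
J(z):=\int_0^\infty(1+t)|\psi_z|^2dt,\qquad \E J(z)\le C,\qquad
t^{-1}\ln|\psi_z(t)|\to-\kappa(\eta)\ \text{ a.s.}
\end{equation}

\subsection{Several spectral parameters}

Fix distinct $z_1,\dots,z_N\in\C_+$, and put
\[
B=\prod_j\beta_{z_j},\qquad \Delta=\prod_{k<j}|\beta_{z_k}(z_j)|^2 .
\]
For $w\in\C^N$ define recursively
\begin{equation}\label{schur}
y_j=g_{j-1}(z_j)^{-1}\cdots g_1(z_j)^{-1}\binom{w_j}{1},\qquad
\lambda_j=[y_j],\qquad g_j=g_{z_j,\lambda_j}.
\end{equation}
This is the Schur-Nevanlinna interpolation algorithm on the sphere.

By Proposition~\ref{burke}, $\DT_{z_1,\lambda_1}\cdots\DT_{z_N,\lambda_N}u$ is white noise if the $\lambda_j$ are drawn independently from $q_{\eta_j}$. By (\ref{g}), its line at $z_j$ is $g_1(z_j)\cdots g_{j-1}(z_j)\lambda_j$. Consequently, \emph{for white noise and $w_j=m(z_j)$, the lines (\ref{schur}) are independent with densities $q_{\eta_j}$.}

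The map $w\mapsto(\lambda_j)$ is triangular. A matrix $M$ acts on lines with Jacobian $|\det M|^2|\psi|^4/|M\psi|^4$, and $d\lambda=d^2w/\pi(1+|w|^2)^2$ for $\lambda=[(w,1)]$. Therefore $\prod d\lambda_j=\Delta^{-1}\prod d^2w_j/(\pi|y_j|^4)$.

We need the resulting density in a rotated frame. For $\lambda=[e]$ let $U=(e,e^\perp)\in SU(2)$. Since $g_{z,U\mu}=Ug_{z,\mu}U^{-1}$, the variables $w_j=1/h_\lambda(\ell(z_j))$ have joint density
\begin{equation}\label{pN}
p^\lambda(w)=\frac1\Delta\prod_{j=1}^N\frac{q_{\eta_j}(U\lambda_j)}{\pi|y_j|^4}.
\end{equation}
The $N$-soliton determinant enters through the next identity.

\begin{lemma}\label{det}
If $w_j=B'(z_j)c_j$, then
\[
\prod_j|y_j|^2=\tau(0)\ge1,\qquad
\sum_j2\eta_j\big(1+v(\lambda_j)\big)=\frac{\tau'(0)}{\tau(0)}\ge0 .
\]
\end{lemma}

\begin{proof}
For nonzero $x_j\in\C^2$ let $\Gamma_{jk}=i\,x_k^\dagger x_j/(z_j-\bar z_k)$. Put $\beta=\beta_{z_1}$ and $x_j'=g_{z_1,[x_1]}(z_j)^{-1}x_j$. The identity
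\[
1-\beta(z_j)\overline{\beta(z_k)}=\frac{2i\eta_1(z_j-\bar z_k)}{(z_j-\bar z_1)(z_1-\bar z_k)}
\]
gives, for $j,k\ge2$,
\[
\Gamma_{jk}-\frac{\Gamma_{j1}\Gamma_{1k}}{\Gamma_{11}}
=\beta(z_j)\overline{\beta(z_k)}\;\frac{i\,x_k'^\dagger x_j'}{z_j-\bar z_k}.
\]
Take $x_j=(w_j,1)^T$. Induction gives $\det\Gamma=\Delta\prod|y_j|^2/(2\eta_j)$. At $w=0$ every $y_j$ is $e_2$, and $\Gamma$ is the Cauchy matrix $\Gamma_0$. Writing $w$ as a diagonal matrix, we get
\[
\prod_j|y_j|^2=\frac{\det\Gamma}{\det\Gamma_0}=\det(I+\Gamma_0^{-1}w\Gamma_0\bar w).
\]
Summing the residues of $1/[B(\zeta)(\zeta-\bar z_j)(\zeta-\bar z_l)]$ shows that $\Gamma_0^{-1}=\bar E^{-1}\bar\Gamma_0E^{-1}$, where $E=\mathrm{diag}\,B'(z_j)$. So the determinant is $\tau(0)$. Also $|y_j|\ge1$, since each $g_k(z_j)$ is a contraction.

Next replace $w_j$ by $w_je^{-2iz_jt}$, so that $\prod|y_j(t)|^2=\tau(t)$. The vectors $e^{iz_jt}x_j(t)$ solve (\ref{zs}) with $u=0$. Up to a factor constant in $t$, $g_k^{-1}$ is the Darboux matrix $G_t$ built from the line $[y_k(t)]$. By induction, $e^{iz_jt}y_j(t)$ solves a ZS system at $z_j$. Then (\ref{basic}) gives $\partial_t\ln|y_j|^2=2\eta_j(1+v(\lambda_j))$.
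\end{proof}

\section{Joint Distribution of $z$ and $c_z$}\label{sec:joint}

The poles of $m$ will turn out to be dense, so the usual Kac-Rice formula does not apply. We use instead the fact that $\ell$ is Lipschitz on large sets. Let
\[
K_L=\{|\xi|\le L,\ 1/L\le\eta\le L\},\qquad
S_L=\{z\in K_L:\ \psi_z\text{ exists and }\|\psi_z\|_2^2\le L\}.
\]
The set $S_L$ is compact by Fatou's lemma. Integrating (\ref{basic}) gives
\begin{equation}\label{lip}
\psi_z(0)\wedge\psi_\zeta(0)=-i(\zeta-z)\int_0^\infty(\psi_{z,1}\psi_{\zeta,2}+\psi_{z,2}\psi_{\zeta,1})\,dt .
\end{equation}
So $\ell$ is $L$-Lipschitz on $S_L$. As $\zeta\to z$ in $S_L$ we have $\psi_\zeta\to\psi_z$ weakly in $L^2$, after a choice of phases. Hence, in the chart $h_{\ell(z)}$, the map $\ell$ has complex derivative $\gamma(z)$ along $S_L$.

The area formula for Lipschitz maps \cite{EG}, followed by $L\to\infty$, now gives for $F\ge0$
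\[
\int d\lambda\sum_{z:\,\ell(z)=\lambda}F(z,\lambda,u)=\frac1\pi\int d^2z\,|\gamma(z)|^2F(z,\ell(z),u).
\]
Take expectations, and use Proposition~\ref{burke} and (\ref{gamma}) at each $z$. For almost every $\lambda$ we obtain
\begin{equation}\label{palm}
\E\sum_{\ell(z)=\lambda}F(z,u)=\int d^2z\,\frac{q_\eta(\lambda)}{4\pi\eta^2}\,
\E\Big[|h_\lambda(\ell(z))|^2F(z,\DT_{z,\lambda}u)\Big].
\end{equation}
For almost every $\lambda$ both sides are finite measures on each set $\{(z,u):z\in S_L\}$. They are determined by countably many $F$, so one exceptional set of $\lambda$ serves for all $F\ge0$.

Equation (\ref{palm}) says that a pulse with an eigenvalue at $z$ is a reweighted Darboux transform of white noise. By (i), the transformation leaves the other solutions of $\ell=\lambda$ in place, so the formula can be iterated. At each step the weights already present acquire factors $|\beta_{z_k}(z_j)|^2$. With $w_j=1/h_\lambda(\ell(z_j))$, the result is
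\[
\E\sum_{\substack{\ell(z_j)=\lambda\\ z_j\ \text{distinct}}}F(z_1,\dots,z_N,u)
=\int\prod_j\frac{q_{\eta_j}(\lambda)\,d^2z_j}{4\pi\eta_j^2}\;\Delta\;
\E\frac{F(z_1,\dots,z_N,\DT_{z_1,\lambda}\cdots\DT_{z_N,\lambda}u)}{\prod_j|w_j|^2}.
\]

Let $\Pi^\lambda$ be the set of pairs $(z,1/\gamma(z))$ with $\ell(z)=\lambda$ and $\gamma(z)\neq0$. By (i), (ii) and (iv), the pulse on the right has $\gamma(z_j)=B'(z_j)/w_j$. Thus $w_j=B'(z_j)c_j$, and $d^2w_j/|w_j|^2=d^2c_j/|c_j|^2$. When we insert (\ref{pN}), the factor $\Delta$ cancels. For almost every $\lambda$ the correlation functions of $\Pi^\lambda$ are therefore
\begin{equation}\label{rhol}
\rho_N^\lambda=\frac1{\tau(0)^2}\prod_{j=1}^N\frac{q_{\eta_j}(\lambda)\,q_{\eta_j}(U\lambda_j)}{4\pi^2\eta_j^2}.
\end{equation}

It remains to reach the particular line $[e_1]$. The following lemma is proved in Appendix~\ref{app:bc}.

\begin{lemma}\label{bc}
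Almost surely the eigenvalues are countable, and each has $\gamma(z)\ne0$ and decay rate $\kappa(\eta)$. Let $\omega$ be uniform in the disc $|\omega|<\delta$ and independent of $u$, and let $\lambda=[(1,\omega)]$. For $f$ as in Theorem~\ref{finite}, $\Pi(f)$ is finite, and $\Pi^\lambda(f)\to\Pi(f)$ in probability as $\delta\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{law}]
By (\ref{rhol}), $\rho_N^\lambda\le C^N$ on compact sets. All moments of $\Pi^\lambda(f)$ are thus bounded as $\delta\to0$. By Lemma~\ref{bc}, the mixed moments converge to those of $\Pi$. So $\rho_N$ is the value of (\ref{rhol}) at $\lambda=[e_1]$, $U=I$. There
\[
\frac{q_\eta([e_1])\,q_\eta(\lambda_j)}{4\pi^2\eta^2}=n(\eta)\,e^{-\alpha(1+v(\lambda_j))},
\]
and Lemma~\ref{det} gives (\ref{main}). Since $\rho_N\le\prod n(\eta_j)$, the expansion of the Laplace functional in the $\rho_N$ converges. Hence they determine the law.

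Finally, multiply all norming constants by $e^r$ and let $r\to\infty$. As $c\to0$ we have $\tau(0)\to1$ and $\tau'(0)\to0$. The correlation functions of the shifted process therefore converge boundedly to $\prod n(\eta_j)$. The process converges in law to the Poisson process of intensity $n(\eta)\,d^2z\,d^2c/|c|^2$. This intensity has infinite mass above every open subset of $\C_+$, so the eigenvalues are almost surely dense.
\end{proof}

As a check, (\ref{main}) shows that the eigenvalues with $|c_z|>e^{-2\kappa T}$ have mean density $4\pi\kappa\,n\,T+O(1)$. Heuristically, these are the states centered in $[0,T]$. The coefficient $4\pi\kappa\,n$ is exactly the DOS (\ref{km}), which was obtained in \cite{KM} by a different route, the Thouless formula.

\section{Absence of Radiation}

We now prove Theorem~\ref{complete}. By (\ref{main}) and (\ref{rhol}), both $\rho_1$ and $\rho_1^\lambda$ are at most $C(1+|c|^2/4\eta^2)^{-2}$. So $\sum_{z\in K}|c|$ has finite mean. Moreover, the points with $|c|\notin[1/L,L]$ contribute at most $C/L$ to that mean, uniformly in $\lambda$.

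\subsection{The poles account for $\bar\partial m$}

By (\ref{q}), the variable $p=|m|^2/(1+|m|^2)$ has density proportional to $e^{-2\alpha p}$ on $[0,1]$. With $C$ depending only on $D$, this gives on all of $\C_+$
\begin{equation}\label{tail}
\mathbb P(|m(z)|>r)\le r^{-2},\qquad \E|m(z)|\le C(1+\eta)^{-1/2}.
\end{equation}
In particular $m$ is locally integrable. We claim that almost surely, as distributions on $\C_+$,
\begin{equation}\label{dbar}
\bar\partial m=\pi\sum_{(z,c)\in\Pi}c\,\delta_z .
\end{equation}

Put $h=1/m$. Let $m_\delta=m$ where $|h|\ge\delta$, and $m_\delta=\bar h/\delta^2$ elsewhere. This is a Lipschitz function of $\ell(z)$. By (\ref{lip}),
\[
|m_\delta(z)-m_\delta(\zeta)|\le C_\delta|z-\zeta|\,(J(z)+J(\zeta)),
\]
a bound of Haj\l asz type \cite{Haj}. By (\ref{fixedz}), $J$ is almost surely locally integrable, so the difference quotients of $m_\delta$ are locally uniformly integrable. They converge locally in measure to the derivatives taken along the sets $S_L$, because these sets exhaust almost all of $\C_+$ and $\{|h|=\delta\}$ is null. The convergence thus holds in $L^1_{\rm loc}$, and $\bar\partial m_\delta=\delta^{-2}\,\overline{h'}\,1_{|h|<\delta}$.

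For a test function $f$, the area formula gives
\[
-\int m_\delta\,\bar\partial f\,d^2z=\frac1{\delta^2}\int_{|\omega|<\delta}d^2\omega\sum_{h(z)=\omega}\frac{f(z)}{h'(z)} .
\]
Here $h'=(1+|\omega|^2)\gamma$ by (\ref{lip}). Lemma~\ref{bc}, the moment bounds, and the uniform bound on small and large $|c|$ show that the right side tends in mean to $\pi\sum_\Pi f(z)c$. The left side tends to $-\int m\,\bar\partial f$, since $|m_\delta|\le|m|$. A countable dense set of test functions gives (\ref{dbar}).

\subsection{The real axis contributes nothing}

Take $f=f_{\epsilon,H}$, with $f=1$ near $K$. Convolving $\bar\partial(fm)$ with $1/\pi z$ shows that, for almost every $\zeta\in K$, the difference in (\ref{poles}) equals
\[
\frac1\pi\int\frac{m(z)\,\bar\partial f(z)}{\zeta-z}\,d^2z .
\]
When the derivative falls on $\vartheta(|z|/H)$, the mean modulus is $O(H^{-1/2})$ by (\ref{tail}). The other term has the form
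\[
\epsilon^{-1}\int_{\epsilon<\eta<2\epsilon,\ |\xi|<2H}m(z)\,k(z)\,d^2z,
\]
with $k$ deterministic and uniformly bounded. Replacing $m$ by $m_\delta$ changes it by $O(H\delta)$ in mean, again by (\ref{tail}).

The variable $m_\delta(z)$ is bounded, and its mean is zero by axial symmetry. For two points of the strip, $(\ell(z),\ell(z'))$ has the law of $(\lambda,g_{z,\lambda}(z')\lambda')$ with $\lambda,\lambda'$ independent. Moreover $\|g_{z,\lambda}(z')-I\|\le4\epsilon/|\xi-\xi'|$. Hence
\[
\big|\E\,m_\delta(z)\overline{m_\delta(z')}\big|\le C_\delta\min\big(1,\epsilon/|\xi-\xi'|\big),
\]
and the term with $m_\delta$ tends to zero in mean square as $\epsilon\to0$. Letting $\delta\to0$ and then $H\to\infty$ proves (\ref{poles}).

It follows that $m$, as an element of $L^1_{\rm loc}(\C_+)$, is a measurable function of $\Pi$. Appendix~\ref{app:inv} shows that $W$ is a measurable function of $m$, which completes the proof of Theorem~\ref{complete}.

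\section{Real Gaussian Pulses}\label{sec:real}

Now let $W$ be a real Brownian motion of variance $Dt$. In \cite{KM} the Lyapunov exponent was found at $\xi=0$ and expanded for large $|\xi|$.

The stationary density can be guessed from Lemma~\ref{det}. For real pulses the parameters $z$ and $-\bar z$ are paired, and the corresponding $2\times2$ determinant $\det\Gamma$ is proportional to $|\psi|^4F$, with $F$ as below. Its logarithmic derivative in $t$ is the function $\mathcal E$ below. The proof is a direct verification.

\begin{theorem}\label{real}
For real white noise, $\eta>0$ and $\xi\ne0$, the unique stationary density of the spin is
\[
p(s)\propto\frac{e^{\mathcal E/2D}}{F},\qquad F=\xi^2+\eta^2s_1^2,\qquad
\mathcal E=\frac{4\eta\xi(\xi s_3-\eta s_1s_2)}{F}.
\]
In terms of the modified Bessel functions $I_0$ and $I_1$, the Lyapunov exponent is
\begin{equation}\label{kreal}
\kappa(\xi,\eta)=\eta\,
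\frac{\int_0^{\pi/2}I_1(\alpha\cos\theta)\cos^2\theta\,(\xi^2+\eta^2\cos^2\theta)^{-1/2}d\theta}
{\int_0^{\pi/2}I_0(\alpha\cos\theta)\cos\theta\,(\xi^2+\eta^2\cos^2\theta)^{-1/2}d\theta}.
\end{equation}
\end{theorem}

\begin{proof}
The generator of (\ref{spin}) is now $\frac D2X^2+Y$, with vector fields
\[
X=2(0,s_3,-s_2),\qquad Y=2\xi\,\hat k\times s+2\eta(\hat k-s_3s).
\]
They satisfy $\operatorname{div}X=0$ and $\operatorname{div}Y=-4\eta s_3$. Put $G=\xi s_3-\eta s_1s_2$ and $H=\xi s_2+\eta s_1s_3$. Then
\[
XF=0,\quad XG=-2H,\quad XH=2G,\quad YF=-4\eta^2s_1H,\quad YG=4\eta s_2H .
\]
These give
\[
X^2\mathcal E=-4\mathcal E,\qquad F\operatorname{div}(Y/F)=-\mathcal E,\qquad
Y\mathcal E=\frac{16\eta^2\xi^2H^2}{F^2}=\frac{(X\mathcal E)^2}4 .
\]
Substitution yields $\frac D2X^2p-\operatorname{div}(pY)=0$.

In the complex structure of the sphere, $[Y,X]$ and $[X,[Y,X]]$ are nonzero real multiples of $z$ times the rotation fields about the second and third axes. They span the tangent plane where $s_1\ne0$. Where $s_1=0$ they span it together with $X$, because $\xi\ne0$. By H\"ormander's theorem \cite{Hor} the transition densities are smooth. As $p>0$ and the sphere is connected, $p$ is then the unique stationary density, and the ergodic theorem holds from every starting point. By (\ref{basic}), $\kappa=\eta\int s_3\,p$.

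Integrate over rotations about the first axis, and put $\cos\theta=|\xi|\sqrt{(1-s_1^2)/F}$. The angular averages of $e^{\mathcal E/2D}$ and $s_3e^{\mathcal E/2D}$ are $I_0(\alpha\cos\theta)$ and $\cos\theta\,I_1(\alpha\cos\theta)$. Finally, $ds_1/F$ is proportional to $\cos\theta\,(\xi^2+\eta^2\cos^2\theta)^{-1/2}d\theta$.
\end{proof}

As $|\xi|\to\infty$, (\ref{kreal}) tends to the exponent in (\ref{km}). As $\xi\to0$ it tends to $\eta I_1(\eta/D)/I_0(\eta/D)$. Both limits agree with \cite{KM}.

\section{Discussion}

Theorems~\ref{law} and~\ref{complete} give the nonlinear counterpart of the fact that white noise has a white Fourier transform. Up to null sets, semi-infinite complex white noise is equivalent to an explicit point process of solitons. Its points with small $|c|$, which lie deep inside the pulse, become an ideal gas in the coordinates $(z,\ln c)$, without any rescaling of $z$. For communication, it follows that $\Pi$ and the input have the same mutual information with any channel output.

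The closed formula (\ref{main}) concerns $T=\infty$, and for finite pulses we have proved only convergence. For real pulses we have found the Lyapunov exponent but not the joint law of the data. We have not treated propagation with amplifier noise. Equation (\ref{palm}) may be useful there, since it describes the eigenfunctions that control the noise-induced shifts of the eigenvalues.

\appendix

\section{Fixing the Boundary Condition}\label{app:bc}

We prove Lemma~\ref{bc}. Let $S_L^+=\{z\in K_L:J(z)\le L\}$. This set is compact, and on it $\psi_z$ is continuous in $L^2$ up to a phase. If $z_*\in S_L^+$ is a zero of $h=1/m$, then (\ref{lip}) gives
\begin{equation}\label{strict}
h(\zeta)-h(z)=(\gamma(z_*)+o(1))(\zeta-z)\qquad\text{as }z,\zeta\to z_*\text{ in }S_L^+ .
\end{equation}

\emph{Step 1: eigenvalues avoid null sets.} Let $u'$ be the pulse on $[1,\infty)$, shifted to start at $0$. Let $\mathcal N\subset\C_+$ be a Lebesgue-null set depending measurably on $u'$ only. An eigenvalue satisfies $[\Phi_z(1)]=\ell_{u'}(z)$, and the left side is independent of $u'$.

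Condition on $u'$. Cover $\mathcal N\cap S_L(u')$ by discs with centers $z_i$ in that set and radii $r_i$, with $\sum r_i^2$ arbitrarily small. Suppose $z\mapsto[\Phi_z(1)]$ is $\Lambda$-Lipschitz on $K_L$. An eigenvalue in $S_L(u')$ and in the $i$th disc then forces $[\Phi_{z_i}(1)]$ to lie within $(L+\Lambda)r_i$ of $\ell_{u'}(z_i)$. By Lemma~\ref{one}(b), this has probability at most $C(L+\Lambda)^2r_i^2$. Sum over $i$, shrink the cover, and let $\Lambda,L\to\infty$. Almost surely $\mathcal N$ contains no eigenvalue.

Take $\mathcal N$ to consist of the $z$ that are not density points of any $S_L^+(u')$, and of those where the decay rate in (\ref{fixedz}) fails for $u'$. It is null by Fubini's theorem and the Lebesgue density theorem. By (\ref{basic}), each $S_L^+(u')$ is contained in some $S^+_{L'}(u)$. So every eigenvalue has decay rate $\kappa$ and is a density point of some $S^+_{L'}$.

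\emph{Step 2: nondegeneracy.} By (\ref{tail}) and Fatou's lemma, almost surely
\[
\liminf_{\delta\to0}\delta^{-2}\,\mathrm{Area}\{z\in K_L:|h(z)|<\delta\}<\infty\qquad\text{for every }L.
\]
An eigenvalue with $\gamma=0$ would make this infinite, by (\ref{strict}) and Step 1. So $\gamma\ne0$ at all eigenvalues. By (\ref{strict}) and compactness, the set $Z_L$ of eigenvalues in $S_L^+$ is finite.

\emph{Step 3: convergence.} We may assume $f\ge0$. Fix the pulse and $L$, and choose $L'\ge L$ so that all points of $Z_L$ are density points of $S^+_{L'}$. Near each $z_*\in Z_L$, (\ref{strict}) shows that $h$ maps $S^+_{L'}$ injectively onto a set of density one at $0$.

So, with probability tending to one in $\omega$, the equation $h=\omega$ has exactly one solution in $S^+_{L'}$ near each $z_*$. That solution and its $\gamma$ tend to $z_*$ and $\gamma(z_*)$. By compactness, there are no further solutions in $S_L^+$. Let a subscript $(L)$ denote restriction to $z\in S_L^+$. Then, in probability,
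\[
\Pi^\lambda_{(L)}(f)-o(1)\le\Pi_{(L)}(f)\le\Pi^\lambda(f)+o(1).
\]

On the support of $f$ the weight in (\ref{palm}) is bounded. By (iii) and Lemma~\ref{one}(a), for large $L$ we therefore have
\[
\E\,\Pi^\lambda(f)\le C,\qquad \E\big[\Pi^\lambda(f)-\Pi^\lambda_{(L)}(f)\big]\le C/L,
\]
uniformly in $\delta$. Since $\Pi_{(L)}(f)$ increases to $\Pi(f)$, the lemma follows.

\section{Recovery of the Pulse}\label{app:inv}

The argument is a probabilistic version of Bennewitz's proof of the Borg-Marchenko theorem \cite{Ben}. Let $u$ and $\hat u$ be two copies of the noise with the same $m$, conditionally independent given $m$. It suffices to show that they coincide almost surely.

Fix $t>0$ and consider the entire function $Z(z)=\hat M_t(z)M_t(z)^{-1}$. For almost every $z\in\C_+$, normalize the two $L^2$ solutions by $\psi(0)=\hat\psi(0)=(m,1)^T$. At time $t$, $Z$ maps $\Phi$ to $\hat\Phi$ and $\psi$ to $\hat\psi$. Since $\Phi\wedge\psi=1$,
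\[
\|Z\|\le|\hat\Phi(t)||\psi(t)|+|\Phi(t)||\hat\psi(t)|.
\]
With $p=(1+v([\psi]))/2$, equation (\ref{basic}) bounds the first term by
\[
(1-p(0))^{-1/2}\exp\Big(2\eta\int_0^tp\Big).
\]
The second term is treated in the same way. At every time $[\psi]$ has density $q_\eta$, because the shifted pulse is white noise. Thus $p$ is stochastically smaller than a uniform variable, and $4\eta p/D$ is stochastically smaller than a standard exponential one. Take $r=\min(1/2,1/(2Dt))$. The Cauchy-Schwarz and Jensen inequalities give
\[
\E\|Z(z)\|^r\le4 .
\]
The same bound holds in the lower half-plane, since $\psi\mapsto\psi^\perp$ exchanges solutions at $z$ and $\bar z$.

The function $\|Z\|^r$ is subharmonic, so for every $z$
\[
\|Z(z)\|^r\le\liminf_{R\to\infty}\frac1{\pi R^2}\int_{|\zeta|<2R}\|Z(\zeta)\|^r\,d^2\zeta .
\]
The right side is almost surely finite by Fatou's lemma. By Liouville's theorem $Z$ is constant, equal to $Z(0)\in SU(2)$.

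To identify the constant, write $(a,b)^T=e^{izt}\Phi_z(t)$, so that $|a|\le1$. In It\^o form,
\[
da=ib\,d\bar W-\tfrac D2a\,dt,\qquad db=ia\,dW+(2iz-\tfrac D2)b\,dt .
\]
Hence $\E|b|^2\le D/4\eta$, and $(a,b)\to(e^{-Dt/2},0)$ in mean square as $\eta\to\infty$. The same holds for $\hat u$. So $Ze_1=e_1$, and $Z=I$. Taking all rational $t$, the paths $M_t(0)$ and $\hat M_t(0)$ agree. Since $iQ\,dt=\circ\,dM_t(0)\,M_t(0)^{-1}$, we conclude that $W=\hat W$.

\section{Pulses of Finite Duration}\label{app:fin}

We prove Theorem~\ref{finite}. Let $T>1$, and let $\psi^T$ be the solution with $[\psi^T(T)]=[e_2]$ and $|\psi^T(0)|=1$. It defines the meromorphic function $m_T=1/h_T$. Put $J_T=\int_0^T(1+t)|\psi^T|^2dt$.

Reversing time and exchanging the two components turns (\ref{zs}) into the same equation with another white noise. The line $[\psi^T(t)]$ is independent of the noise on $[0,t]$. So Lemma~\ref{one}(a) gives $\E|\psi^T(t)|^3\le Ce^{-t/C}$ and $\E J_T^{3/2}\le C$. By Lemma~\ref{one}(b) and the constancy of the Wronskian,
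\begin{equation}\label{cond}
\mathbb P\big(|h_T(z)|<\delta\ \big|\ u\text{ on }[1,T]\big)\le C\delta^2 .
\end{equation}
As in Step 2 of Appendix~\ref{app:bc}, the poles of $m_T$ are almost surely simple.

The distance from $[\psi^T(0)]$ to $\ell(z)$ is at most $|\psi^T(T)||\psi_z(T)|$, which tends to zero in probability. By (\ref{cond}), $m_T(z)$ is uniformly integrable. So $m_T\to m$ in mean in $L^1_{\rm loc}$, and (\ref{dbar}) gives
\begin{equation}\label{weak}
\sum_{\Pi_T}f_0(z)\,c\;\longrightarrow\;\sum_\Pi f_0(z)\,c\qquad\text{in probability}
\end{equation}
for every test function $f_0$.

Choose a compact $K$ whose interior contains the $z$-projection of the support of $f$. Call an eigenvalue of the truncated pulse in this interior \emph{good} if $J_T\le L$. Let $R_{T,L}$ be the sum of $|c|$ over the others. Then
\[
R_{T,L}\le\liminf_{\delta\to0}\frac1{\pi\delta^2}\int_K|h_T'|\,1_{|h_T|<\delta}\,1_{J_T>L}\,d^2z .
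\]
Where $|h_T|<1$ we have $|h_T'|\le2J_T$. Also $J_T\le C(1+J')$, where $J'$ is the same quantity for the pulse on $[1,T]$. Fatou's lemma, (\ref{cond}) and the moment bound give $\E R_{T,L}\le CL^{-1/2}$, uniformly in $T$.

Suppose good eigenvalues $z_T$ converge to $z$ along a sequence $T\to\infty$. The bound $J_T\le L$ implies $\Phi_{z_T}1_{[0,T]}\to\Phi_z$ in $L^2$. So $z$ is one of the finitely many eigenvalues in $K$ with $J\le L$, and the norming constants converge. Two distinct good eigenvalues cannot have the same limit, because the integral in (\ref{lip}) vanishes for them, whereas $\gamma(z)\ne0$. For large $T$, the good points are therefore $o(1)$ perturbations of distinct points of $\Pi$.

It remains to see that no point $(z_*,c_*)$ of $\Pi$ in the support of $f$ is missed. From a fixed countable family choose $0\le f_0\le1$, supported in the interior of $K$ and equal to $1$ near $z_*$. Take its support so small that the other points of $\Pi$ above it have $\sum|c|<|c_*|/3$. If no good point is close to $(z_*,c_*)$, then (\ref{weak}) forces $R_{T,L}\ge|c_*|/3-o(1)$. Likewise, a point that is not good can lie in the support of $f$ only if $R_{T,L}$ is at least the minimum of $|c|$ on that support. The probabilities of both events vanish as $T\to\infty$ and then $L\to\infty$. This proves the theorem.

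\end{document}
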